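# Active Prognosis of Discrete-Event Systems by Forbidden Observations: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Hu, Miao, Komenda, and Li that a live and convergent finite automaton has a supremal controllable, normal, and $k$-prognosable sublanguage, computed by their algorithm. Two examples show that the theorem is false as stated. We prove corrected versions for every live and convergent plant and every $k$, allowing the closed loop to deadlock, as they do. If prognosability is judged by their synthesis criterion, which refers to the uncontrolled plant, then the supremal sublanguage exists and has a closed form. Their algorithm computes it once one test is changed and the recognizer of the plant is refined. If prognosability is judged on the closed loop itself, then a supremal sublanguage need not exist. We decide whether it does, and compute it when it does. Both results come from one elementary lemma on avoiding a set of observations.

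**Index Terms.** Discrete-event system, active prognosis, normality, supremal sublanguage.

## I. Introduction

Fault prognosis asks whether the faults of a partially observed discrete-event system can be announced before they happen [2]. Its quantitative version prescribes how early the announcement must come [3]. In *active prognosis*, a supervisor restricts the plant until such announcements become possible.

Haar et al. [4] solve active prognosis by games. Cui et al. [5] use safety games to synthesize maximally permissive supervisors for prediction properties with a bounded horizon. Hu, Miao, Komenda, and Li [1] take a language-based approach. Their main result [1, Theorem 1] states that the supremal controllable, normal, and $k$-prognosable sublanguage is the output of [1, Algorithm 1].

Their argument is the only one known to us. It combines a characterization by pre-normality, closure under unions, a lemma on preserving prefix-closedness, and a reduction to critical observability, for which two further lemmas are imported from another paper.

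The statement cannot be proved as printed. The supremal sublanguage may fail to exist (Example 1), and the algorithm may miss it when it exists (Example 2). Two properties identified in [1] must be separated: $k$-prognosability itself, and the criterion used there for synthesis, which we call *relative $k$-prognosability*. For live and convergent plants, with no liveness requirement on the closed loop, the contributions are the following.

1. For the relative property, we prove that the supremal sublanguage exists (Theorem 1) and that a corrected algorithm, run on a refined recognizer, computes it (Theorem 3). This replaces [1, Theorem 1]. The only auxiliary results needed are Proposition 1 and Lemma 1.
2. For $k$-prognosability itself, we compute the union of all solutions. This decides whether a supremal solution exists and gives it when it does (Theorem 2).

The simplification comes from imposing normality first. On a normal language, the two requirements of the criterion merge into one: certain observations must never occur. Supremality is then immediate. The formula for avoiding a set of observations is a form of the classical one of Brandt et al. [6]. We prove it using least controllable superlanguages, another standard idea [7]. No result of [1] is used in any proof.

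Section II fixes the notation. Section III expresses both properties in terms of observations. Section IV treats existence, Section V treats the algorithm, and Section VI concludes.

## II. Preliminaries and Concepts

### A. Languages and automata

The plant is a deterministic finite automaton (DFA) $G=(Q,\Sigma,\delta,q_0)$ with all states reachable and with generated language $L$. The projection onto the observable events is $P:\Sigma^*\to\Sigma_o^*$. A bar denotes prefix closure, and $A/A'=\{s\mid \exists t\in A': st\in A\}$ is the right quotient. Superscripts $<k$ and $\le k$ on an alphabet bound the length of strings. As in [1], we assume throughout:

> **(A1)** $G$ is live (every state enables an event) and convergent (no cycle is unobservable).

By convergence, only finitely many strings of $L$ share an observation.

The states of the observer of $G$ are the sets
$$y(w)=\{\delta(q_0,s)\mid s\in L,\ P(s)=w\},\qquad w\in P(L),$$
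which we call *cells*. If distinct cells are disjoint, $G$ is a *state-partition automaton* (SPA).

### B. Supervisory control

Let $\Sigma_{uc}$ be the set of uncontrollable events, and put $U=\Sigma_{uc}\cap\Sigma_o$. A language $E\subseteq K$ is *pre-normal* w.r.t. $K$ if $P^{-1}P(E)\cap K=E$.

A prefix-closed $K\subseteq L$ is *normal* if it is pre-normal w.r.t. $L$, and *controllable* if $K\Sigma_{uc}\cap L\subseteq K$. We call $K$ *admissible* if it is prefix-closed, controllable, and normal. Directly from the definitions, any union of admissible languages is admissible. The *supremal* member of a family, if there is one, is the member containing all the others.

### C. Two notions of $k$-prognosability

Fix $k\ge0$ and a set $\Sigma_f$ of unobservable faults. Let $L_n$ be the set of non-faulty strings of $L$, and let $\Psi=L\cap\Sigma^*\Sigma_f$.

**Definition 1.** A prefix-closed $K\subseteq L$ is *$k$-prognosable* if every $s\in K\cap\Psi$ has a prefix $s'$ such that $|P(s)|-|P(s')|=k$ and each $t\in K\cap L_n$ with $P(t)=P(s')$ has only finitely many non-faulty extensions in $K$. ◇

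This is [1, Definition 3] applied to $K$. We do not require $K$ to be live, since the solutions in [1, Examples 4 and 5] are not. Both of our counterexamples remain valid if liveness is required.

For synthesis, [1] uses the following regular languages, computed once from the uncontrolled plant:
$$\Psi_f^{-k}=P^{-1}P\big[\Psi/P^{-1}(\Sigma_o^{\le k})\big]\Sigma^*\cap\overline{\Psi},$$
$$N=L_n\setminus\Psi_f^{-k},\qquad M=\{s\mid\overline s\subseteq N\}.$$
Thus $M$ is the largest prefix-closed subset of $N$.

**Definition 2.** A prefix-closed $K\subseteq L$ is *relatively $k$-prognosable* if $K\cap N$ is prefix-closed and pre-normal w.r.t. $K$. ◇

This is the criterion of [1, Section V-A and Remark 2].

## III. Characterization of Prognosability

We say that $K$ *avoids* $B\subseteq P(L)$ if $P(K)\cap B=\emptyset$.

### A. Relative prognosability

Define
$$B_1=P(N)\cap P(L\setminus M).\tag{1}$$

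**Proposition 1.** *A prefix-closed normal $K\subseteq L$ is relatively $k$-prognosable if and only if it avoids $B_1$.*

*Proof.* (If) Let $s\in K\cap N$ and $t\in K$ with $P(t)=P(s)$. Since $P(s)\notin B_1$, we have $t\in M\subseteq N$. This proves pre-normality. Taking $t=s$ gives $K\cap N=K\cap M$, which is prefix-closed.

(Only if) Let $s\in N$ and $t\in L$ with $P(s)=P(t)\in P(K)$. Normality gives $s,t\in K$, and pre-normality then gives $t\in K\cap N$. This set is prefix-closed, so $t\in M$. Hence $K$ avoids $B_1$. □

### B. Prognosability of the closed loop

This subsection is not needed for Theorems 1 and 3. We first record a case in which Definition 2 guarantees Definition 1.

**Proposition 2.** *Suppose that $P(\Psi)$ is finite and has no string shorter than $k$. Then every relatively $k$-prognosable $K$ is $k$-prognosable.*

*Proof.* Given $s\in K\cap\Psi$, choose a prefix $s'$ with $k$ fewer observations. Then $s'\in\Psi_f^{-k}$, so $s'\notin N$. By pre-normality, no $t\in K$ with $P(t)=P(s')$ lies in $N$. By prefix-closedness, no extension of such a $t$ lies in $K\cap N$. Its non-faulty extensions in $K$ therefore lie in $\overline\Psi$, which is finite by convergence. □

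For the general case, let $H=P(L_n)$, and let $F=P(L_n\Sigma_f\cap L)$ be the set of observations at which a first fault can occur. For $K\subseteq L$, define the prefix-closed set
$$I_K=\{p\in\Sigma_o^*\mid P(K)\cap H\cap p\Sigma_o^*\text{ is infinite}\}.$$

**Proposition 3.** *A prefix-closed normal $K\subseteq L$ is $k$-prognosable if and only if $P(K)\cap F$ is disjoint from $V=\Sigma_o^{<k}\cup I_K\Sigma_o^{\le k}$.*

*Proof.* By normality, $P(K)\cap H=P(K\cap L_n)$. Only finitely many strings share an observation. Hence $p\in I_K$ if and only if some $t\in K\cap L_n$ with $P(t)=p$ has infinitely many non-faulty extensions in $K$.

Thus $s\in K\cap\Psi$ violates Definition 1 exactly when $P(s)\in\Sigma_o^{<k}\cup I_K\Sigma_o^{k}$. This set equals $V$ because $I_K$ is prefix-closed. Since $V$ is also prefix-closed, it suffices to test strings ending in their first fault. By normality, their observations form $P(K)\cap F$. □

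## IV. Existence of Supremal Prognosable and Normal Languages

For $s\in L$ and $B\subseteq P(L)$, put
$$C(s)=L\cap P^{-1}\big(\overline{P(s)}\,U^*\big),\qquad S(B)=L\setminus P^{-1}\big((B/U^*)\Sigma_o^*\big).\tag{2}$$

**Lemma 1.** *$C(s)$ is the least admissible language containing $s$, and $S(B)$ is the supremal admissible language avoiding $B$.*

*Proof.* The set $\overline{P(s)}U^*$ is closed under taking prefixes and under appending events of $U$. Hence $C(s)$ is admissible, and it contains $s$.

Let $K$ be admissible, and let $w\in P(K)$ and $\sigma\in U$ with $w\sigma\in P(L)$. Choose $t\sigma\in L$ with $P(t)=w$. Normality gives $t\in K$, and controllability gives $w\sigma\in P(K)$. By induction, $P(K)U^*\cap P(L)\subseteq P(K)$. If $s\in K$, prefix-closedness and normality now give $C(s)\subseteq K$.

The union of all admissible languages avoiding $B$ is admissible and avoids $B$. It contains $s$ if and only if $C(s)$ avoids $B$. This means that no prefix of $P(s)$ lies in $B/U^*$, that is, $s\in S(B)$. □

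### A. Relative prognosability

**Theorem 1.** *Under (A1), the supremal admissible and relatively $k$-prognosable sublanguage of $L$ exists and equals $S(B_1)$.*

*Proof.* Combine Proposition 1 and Lemma 1. □

### B. Prognosability of the closed loop

The word "relatively" cannot be removed from Theorem 1.

**Example 1.** Let $L=\overline{a^{k+1}b^*fc^*}$, where the fault $f$ is the only unobservable event and $b$ is the only controllable event. Each language
$$K_j=\overline{a^{k+1}\{\varepsilon,b,\dots,b^j\}fc^*}$$
is admissible and live. It is $k$-prognosable, since it has finitely many non-faulty strings and each fault follows more than $k$ observations. The union of the $K_j$ is $L$. This is not $k$-prognosable, since every non-faulty string of $L$ has infinitely many non-faulty extensions. Hence there is no supremal solution, contrary to [1, Proposition 6 and Theorem 1].

Here $N=\{\varepsilon\}$, so $L$ is relatively $k$-prognosable. The equivalence asserted in [1, Proposition 1] therefore fails as well. ■

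The union of all solutions can still be computed. Let
$$D=\{d\in\Sigma_o^*\mid dU^*\cap H\text{ is infinite}\}.$$
After an observation in $D$, the plant can run indefinitely without a fault while showing only uncontrollable events. The sets $F$ and $D$ adapt the boundary and non-indicator strings of prognosability verification [8] to control. Define
$$B_2=\big(F\cap\Sigma_o^{<k}\big)\ \cup\ \big(F\cap D\Sigma_o^{\le k}\big)\ \cup\ \big(D\cap(F/U^{\le k})\Sigma_o^*\big).\tag{3}$$

**Theorem 2.** *Under (A1), the union of all admissible $k$-prognosable sublanguages of $L$, live or not, is $S(B_2)$. A supremal one exists if and only if $S(B_2)$ is $k$-prognosable, and it then equals $S(B_2)$. This condition is decidable, and a DFA for $S(B_2)$ is computable from $G$ and $k$.*

*Proof.* Let $K$ be admissible and $k$-prognosable, and put $W=P(K)$. By Lemma 1, $WU^*\cap P(L)\subseteq W$, so $W\cap D\subseteq I_K$. By Proposition 3, $W$ misses the first two sets in (3). If $d\in W$ were in the third, it would have a prefix $p$ with $pz\in F$ for some $z\in U^{\le k}$. Then $p\in I_K$ and $pz\in W$, again contradicting Proposition 3. Thus $K$ avoids $B_2$, and $K\subseteq S(B_2)$.

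Conversely, let $s\in S(B_2)$, and put $K=C(s)$ and $W=P(K)$. Then $K$ is admissible, contains $s$, and avoids $B_2$. Suppose that $K$ is not $k$-prognosable. Since $W$ misses the first set in (3), Proposition 3 gives $v=pz\in W\cap F$ with $p\in I_K$ and $|z|\le k$.

As $P(s)$ has finitely many prefixes, one of them, say $w$, makes $wU^*\cap H\cap p\Sigma_o^*$ infinite. Let $d$ be the longer of the comparable strings $w$ and $p$. This infinite subset of $W$ lies in $dU^*\cap H$, so $d\in W\cap D$.

Now lengthen $p$ to the longest common prefix of $v$ and $d$. Write $v=pz$ and $d=pz'$, where still $|z|\le k$. Every string of $W$ that ends in a controllable event is a prefix of $P(s)$. If both $z$ and $z'$ contained a controllable event, they would therefore begin with the same event, contrary to the choice of $p$. Two cases remain.

- If $z'\in U^*$, then $p\in D$, and $v$ lies in the second set in (3).
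- If $z\in U^*$, then $d$ lies in the third set in (3).

Both contradict the fact that $K$ avoids $B_2$. So the union is $S(B_2)$. Since $S(B_2)$ is admissible, the existence criterion follows.

Finally, $H$ and $F$ are effectively regular. In a trim DFA for the prefix-closed language $H$, the set $D$ is recognized by the states from which a $U$-labeled path reaches a $U$-labeled cycle. Hence (2) and (3) give a DFA for $K=S(B_2)$. In a trim DFA for $P(K)\cap H$, the set $I_K$ is recognized by the states that can reach a cycle. Proposition 3 thus becomes an emptiness test for a regular language. □

## V. Active Prognosis

Let $X_M$ and $X_N$ be the sets of states reached by strings of $M$ and of $N$, respectively. The following procedure takes an SPA as input.

> **Algorithm 1** (corrected form of [1, Algorithm 1])
>
> 1. Let $X$ be the union of the cells $y$ such that $y\subseteq X_M$ or $y\cap X_N=\emptyset$.
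> 2. Repeat until $X$ no longer changes:
>    - delete each state from which an uncontrollable string leads outside $X$, and each state whose cell is not contained in $X$;
>    - delete each state that is not reachable from $q_0$ within $X$.
> 3. Return the language generated by $G$ restricted to $X$. An empty output means "no solution."

The algorithm of [1] is this procedure with the test $y\cap X_M=\emptyset$ in place of $y\cap X_N=\emptyset$. It shrinks the specification from $N$ to $M$, but it may leave strings of $N\setminus M$ in the plant.

**Example 2.** Let $G$ have states $0,\dots,k+1,p,q,r$, initial state $0$, and transitions
$$i\xrightarrow{a}i+1\ \ (0\le i\le k),\qquad k+1\xrightarrow{f}p\xrightarrow{c}q\xrightarrow{c}q,\qquad k+1\xrightarrow{b}r\xrightarrow{e}r.$$
Only the fault $f$ is unobservable, and only $b$ is controllable. The cells are $\{k+1,p\}$ and the singletons of the other states, so $G$ is an SPA satisfying (A1). We have
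$$N=\{\varepsilon\}\cup a^{k+1}be^*,\qquad M=\{\varepsilon\},\qquad X_M=\{0\}.$$

The nonempty admissible languages are $L$ and $K=\overline{a^{k+1}fc^*}$, and both are live. The language $K$ satisfies Definitions 1 and 2. The language $L$ satisfies neither: $a$ has infinitely many non-faulty extensions, and $N$ is not prefix-closed. Thus $K$ is supremal under either definition.

Every cell is contained in $X_M$ or disjoint from it, so the algorithm of [1] deletes nothing and returns $L$. The corrected test deletes $r$, and the output is $K$. ■

Since the algorithm represents languages by sets of states, we run it on a recognizer with the following property.

> **(A2)** $G$ is an SPA, and for $s\in L$ the state $\delta(q_0,s)$ determines whether $s\in N$ and whether $s\in M$.

This does not restrict $L$, although it may enlarge the recognizer. First take the product of $G$ with complete DFAs for $N$ and $M$. Then compose the result with its observer, as usual [9]. The new cells have the form $y\times\{y\}$, so they are disjoint.

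**Theorem 3.** *Let $G$ satisfy (A1) and be refined to satisfy (A2). Then Algorithm 1 terminates and returns $S(B_1)$, the supremal admissible and relatively $k$-prognosable sublanguage of $L$.*

*Proof.* The finite set $X$ only shrinks, so the algorithm terminates. Let $K$ be its output. By (A2) and (1), Step 1 keeps the state $\delta(q_0,s)$ if and only if $P(s)\notin B_1$.

The final $X$ is a union of cells and is closed under uncontrollable transitions. Hence
$$K=\{s\in L\mid y(w)\subseteq X\text{ for every prefix }w\text{ of }P(s)\}$$
is admissible. It avoids $B_1$, so $K\subseteq S(B_1)$ by Lemma 1.

Conversely, let $Z$ be the set of states reached by strings of $S(B_1)$. Step 1 keeps $Z$. Since $S(B_1)$ is admissible, $Z$ is closed under uncontrollable transitions, $Z$ is a union of cells, and each of its states is reachable from $q_0$ within $Z$. So as long as $Z\subseteq X$, no rule of Step 2 deletes a state of $Z$. Therefore $S(B_1)\subseteq K$, and Theorem 1 completes the proof. □

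**Remark 1.** If $N$ is prefix-closed, then $M=N$, and Theorem 3 holds for the unmodified algorithm of [1]. ■

**Remark 2.** By (2), the iteration in Step 2 can be avoided. In the observer, one backward search along $U$-labeled transitions finds all cells from which a cell discarded in Step 1 can be reached. Delete these cells, including the discarded ones, and compose the remaining observer with $G$. The result generates $S(B_1)$. ■

## VI. Conclusion

The main theorem of [1] is false as printed, but it has a short proof once corrected. On normal languages, its synthesis criterion says that the observations in $P(N)\cap P(L\setminus M)$ never occur. Existence, a closed form, and correctness of the repaired algorithm follow from this fact. For $k$-prognosability of the closed loop, a second set of forbidden observations gives the supremal sublanguage whenever there is one. We have not treated liveness of the closed loop, nor the results of [1] on diagnosis and modular plants.
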